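# The $SC^1$ Property and the Sample Complexity of Expected Residual Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected residual minimization for a stochastic complementarity problem usually has to be carried out on a sample. We determine the exponent of the minimax error, uniformly in the dimension, for problems on the nonnegative part of the unit ball with bounded data and affine noise whose matrix has Schatten $p$-norm at most one. With $N$ observations, the error is $N^{-\min\{1/2,\,2/p\}+o(1)}$ for the Fischer-Burmeister function, whose square is $SC^1$, and $N^{-\min\{1/2,\,1/p\}+o(1)}$ for the min function. Sample average approximation attains both rates. The lower bounds hold for all estimators, already for monotone linear problems. They also show that no Lipschitz, positively homogeneous, semialgebraic NCP function with the growth of the min function has a better exponent than the Fischer-Burmeister function.

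**Keywords:** Stochastic complementarity problems; Expected residual function; $SC^1$ property; Sample average approximation; Minimax rate

## 1 Introduction

Given a probability space $(\Omega,\mathcal F,\rho)$ and a map $F:\Re^n\times\Omega\to\Re^n$, the stochastic complementarity problem is the system

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0. \tag{1}$$

We call it a *monotone SLCP* (stochastic linear complementarity problem) if $F(x,\omega)=M(\omega)x+q(\omega)$ and every $M(\omega)$ is positive semidefinite, not necessarily symmetric. In general no $x$ satisfies (1) for all $\omega$. Chen and Fukushima [5] therefore proposed to minimize the expected residual function

$$G(x):=E\sum_{i=1}^n\phi\big(x_i,F_i(x,\omega)\big)^2. \tag{2}$$

Here $\phi$ is an NCP function, that is, its zeros are exactly the pairs $(a,b)\ge0$ with $ab=0$. The two standard choices are $\min\{a,b\}$ and the Fischer-Burmeister (FB) function $\sqrt{a^2+b^2}-a-b$.

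A function is $SC^1$ if it is continuously differentiable and its gradient is semismooth, in particular locally Lipschitz. Ling, Qi, Zhou and Caccetta [12] proved, under smoothness and integrability assumptions on $F$, that the FB function makes $G$ an $SC^1$ function. They noted that the min function does not. Their motivation was the fast convergence of SQP methods, which requires $G$ to be evaluated. When this is impossible, one draws independent observations $\omega_1,\dots,\omega_N$ and uses the sample average approximation (SAA)

$$G_N(x):=\frac1N\sum_{k=1}^N\sum_{i=1}^n\phi\big(x_i,F_i(x,\omega_k)\big)^2 .$$

We ask how large $N$ must be, and whether the $SC^1$ property affects the answer.

Solvability of the model and convergence of its discretizations were studied in [5, 6]. For bounded Lipschitz integrands on a bounded set, covering arguments give a sampling error of order $\sqrt{n/N}$ up to logarithms [16]. Recent results for nonsmooth integrands include [15, 17]. Dimension-free bounds are known for generalized linear models [10] and from the vector contraction inequality [14]. Applied directly to an SLCP, that inequality involves the Frobenius norm of $x\mapsto(x,M(\omega)x)$, which is at least $\sqrt n$. In the other direction, SAA can need order $n$ observations for general convex losses [4, 9], whereas for linear least squares with bounded data its error is $O(\sqrt{\log n/N})$ [18]. We know of no earlier result that places (2) between these extremes, or that separates NCP functions by their minimax rates.

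Our purpose is to settle both questions for affine noise. Let $X:=\{x\ge0:\|x\|\le1\}$ and

$$F(x,\omega)=H(x)+B(\omega)x+q(\omega), \tag{3}$$

where $H$ and its Jacobian are bounded by one on $X$, and $\|q(\omega)\|\le1$. Suppose that $\|B(\omega)\|_p\le1$, where the Schatten norm $\|\cdot\|_p$ is the $\ell_p$ norm of the singular values and $1\le p<\infty$. Theorem 3 shows that the following numbers of observations are necessary and sufficient to minimize $G$ over $X$ with expected error $\varepsilon$, uniformly in $n$.

| NCP function | $p\le2$ | $2\le p\le4$ | $p\ge4$ |
|---|---|---|---|
| Fischer-Burmeister | $\varepsilon^{-2+o(1)}$ | $\varepsilon^{-2+o(1)}$ | $\varepsilon^{-p/2+o(1)}$ |
| min | $\varepsilon^{-2+o(1)}$ | $\varepsilon^{-p+o(1)}$ | $\varepsilon^{-p+o(1)}$ |

Thus, for $p\ge4$, passing from the min function to the FB function halves the exponent. For the FB function we also find the sharp exponent of the uniform error of $\nabla G_N$ when $p\ge2$. This error controls the stationary points that an SQP method computes from a sample.

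The upper bounds use chaining with a supremum in each link, as in Maurer's chain rule [13]. We combine it with a linearization at each net point and a reduction of the resulting nonlinear terms to matrix series. A related benefit of smoothness was found for neural networks in [20]. The lower bounds embed a Reed-Muller code [21] in a monotone SLCP. The idea that locally decodable codes obstruct uniform laws of large numbers comes from Briët, Naor and Regev [3] and Briët, Dvir and Gopi [2].

We close the introduction with the tools we need. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $t_\pm:=\max\{\pm t,0\}$, and $\gamma=(\gamma_k)$ is a standard Gaussian vector of suitable length, independent of the sample.

**Proposition 1** *[1, 11, 18]*

*(i) For a bounded, pointwise separable class of measurable functions $f$,*

$$E\sup_f\Big|\frac1N\sum_kf(\omega_k)-Ef\Big|\le\frac{\sqrt{2\pi}}N\,E\sup_f\Big|\sum_k\gamma_kf(\omega_k)\Big|.$$

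*(ii) If $Y_1,\dots,Y_m$ are $\lambda$-Lipschitz functions of $\gamma$, then $E\max_jY_j\le\max_jEY_j+\lambda\sqrt{2\log m}$.*

*(iii) (Dual Sudakov inequality.) For any seminorm $|\cdot|_*$ on $\Re^n$, the Euclidean unit ball is covered by at most $\exp\big(C(E|\gamma|_*/\delta)^2\big)$ balls of $|\cdot|_*$-radius $\delta$, where $C$ is absolute.*

*(iv) If $D_1,\dots,D_N$ are $d_1\times d_2$ matrices with $\|D_k\|\le\lambda$, then $E\|\sum_k\gamma_kD_k\|\le\lambda\sqrt{2N\log(d_1+d_2)}$.*

**Proposition 2** *[7, Chapter 3] Let $g:\Re^2\times\Re\to\Re$ be semialgebraic. There is an integer $m$ such that, for every $u$, the real line splits into at most $m$ points and intervals on each of which $g(u,\cdot)$ is monotone. In particular, if $g$ is bounded, the total variation of $g(u,\cdot)$ is bounded uniformly in $u$.*

## 2 The Sampling Error of $G_N$

Put $\psi:=\phi^2$. We use three assumptions.

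**(A1)** The map $F$ has the form (3), with $H$ continuously differentiable and $\|H(x)\|,\|H'(x)\|\le1$ on $X$. Almost surely, $\|q(\omega)\|\le1$, $\|B(\omega)\|\le1$ and $\|B(\omega)\|_p\le\sigma$.

**(A2)** The NCP function $\phi$ is Lipschitz, positively homogeneous of degree one and semialgebraic. Moreover, $|\phi(a,b)|\ge c|\min\{a,b\}|$ for some $c>0$.

**(A3)** The function $\psi$ is $SC^1$.

**Remark 1.** (i) The min function satisfies (A2). The FB function satisfies (A2) by [19] and (A3) by [8].

(ii) Under (A2), $\psi(a,b)\le C\min\{a,b\}^2$ for $a\ge0$, because $|\min\{a,b\}|$ is then the distance to the zero set of $\phi$. If (A3) also holds, homogeneity makes $\nabla\psi$ globally Lipschitz, and $\nabla\psi(0)=0$.

(iii) From now on, $c$ and $C$ denote positive constants that depend only on $\phi$, unless stated otherwise.

**Theorem 1** *Suppose that (A1) and (A2) hold with $2\le p<\infty$. Put $L:=1+\lceil\log_2N\rceil$ and*

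$$\varepsilon_s:=L^{5/2}\Big(\sqrt{p/N}+\big(\sigma N^{-1/p}\big)^s\Big),\qquad s=1,2.$$

*(i) We have $E\sup_X|G_N-G|\le C\varepsilon_1$.*

*(ii) If (A3) holds and $p\ge4$, then $E\sup_X|G_N-G|\le C\varepsilon_2$.*

*(iii) If (A3) holds, then $E\sup_X\|\nabla G_N-\nabla G\|\le C\varepsilon_1$.*

All three left-hand sides are bounded by a constant, so we may assume that $\sigma^p\le N$. Fix the sample and write $B_k:=B(\omega_k)$ and $q_k:=q(\omega_k)$. The following lemma treats sums in which the nonlinearity does not contain $B_kx$.

**Lemma 1** *Let $g:\Re^2\times\Re\to\Re$ be bounded and semialgebraic, and let $t^1,\dots,t^N\in\Re^n$ have norm at most $2$. With suprema over $u_1,\dots,u_n\in\Re^2$ and $\|v\|,\|y\|\le1$,*

$$E\sup\Big|\sum_k\gamma_k\sum_iv_i\,t^k_i\,g(u_i,t^k_i)\Big|\le C\sqrt N, \tag{4}$$

$$E\sup\Big|\sum_k\gamma_k\sum_iv_i\,g(u_i,t^k_i)\,(B_ky)_i\Big|\le CL^{3/2}\sqrt{pN}, \tag{5}$$

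*where $C$ depends only on $g$.*

**Proof.** For each $i$, sort $t_i^1,\dots,t_i^N$ increasingly and let $r_i(k)$ be the position of $t_i^k$. By Proposition 2 and summation by parts,

$$g(u_i,t_i^k)=\sum_{j=1}^N\mu_{ij}(u_i)\,\mathbf 1\{r_i(k)\le j\},\qquad\sum_j|\mu_{ij}(u_i)|\le C. \tag{6}$$

Put $Y_i:=\max_j|\sum_{k:\,r_i(k)\le j}\gamma_kt_i^k|$. By (6), the supremum in (4) is at most $C(\sum_iY_i^2)^{1/2}$. Doob's inequality gives $EY_i^2\le4\sum_k(t_i^k)^2$, and (4) follows.

For (5) we use the dyadic decomposition of Rademacher and Menshov. Each point of $\{1,\dots,2^{L-1}\}$ lies in $L$ dyadic intervals, and each initial segment is a disjoint union of at most $L$ of them. Hence $\mathbf 1\{r\le j\}=\langle a_j,b_r\rangle$ for zero-one vectors $a_j,b_r$ of norm at most $\sqrt L$. Define a block vector $\alpha$ and linear maps $D_k$ by

$$\alpha:=\Big(v_i\sum_j\mu_{ij}(u_i)a_j\Big)_{i=1}^n,\qquad D_kz:=\big(z_ib_{r_i(k)}\big)_{i=1}^n .$$

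Then $\|\alpha\|\le C\sqrt L$ and $\|D_k\|\le\sqrt L$, and $D_k$ does not depend on $u,v,y$. The sum in (5) equals $\langle\alpha,\sum_k\gamma_kD_kB_ky\rangle$.

Let $B_k'$ be obtained from $B_k$ by deleting the singular values not exceeding $N^{-1/2}$. Then

$$E\Big\|\sum_k\gamma_kD_k(B_k-B_k')\Big\|\le\sqrt{LN},\qquad\operatorname{rank}B_k'\le\sigma^pN^{p/2}\le N^{1+p/2}.$$

The joint row space and the joint column space of the matrices $D_kB_k'$ have dimension at most $N^{2+p/2}$. Proposition 1(iv), applied on these spaces, gives $E\|\sum_k\gamma_kD_kB_k'\|\le CL\sqrt{pN}$. Multiplying by the bound on $\|\alpha\|$ proves (5). ∎

**Proof of Theorem 1.** We treat the three parts together, with $s=2$ in (ii) and $s=1$ otherwise. In each case $p\ge2s$.

*Step 1: local models.* Let $\Psi(a,b):=\sum_i\psi(a_i,b_i)$. For $x,\bar x\in X$ and $\|y\|\le1$, put $Z_k:=(x,\,H(x)+B_k\bar x+q_k)$ and

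$$f_k^{\bar x}(x,y):=\begin{cases}\Psi(Z_k)&\text{in (i)},\\ \Psi(Z_k)+\langle\nabla_b\Psi(Z_k),B_k(x-\bar x)\rangle&\text{in (ii)},\\ \langle\nabla_a\Psi(Z_k),y\rangle+\langle\nabla_b\Psi(Z_k),(H'(x)+B_k)y\rangle&\text{in (iii)}.\end{cases}$$

The average of $f_k(x,y):=f_k^x(x,y)$ over $k$ is $G_N(x)$ in (i) and (ii), and $\langle\nabla G_N(x),y\rangle$ in (iii). In the last case, dominated convergence allows us to differentiate $G$ under the expectation. By Proposition 1(i), it suffices to prove

$$E\sup_{x,y}\Big|\sum_k\gamma_kf_k(x,y)\Big|\le CN\varepsilon_s. \tag{7}$$

Assumption (A2) gives

$$|\Psi(Z)-\Psi(Z')|\le C(\|Z\|+\|Z'\|)\|Z-Z'\|, \tag{8}$$

and under (A3) the map $\nabla\Psi$ is $C$-Lipschitz. Therefore, in all three cases,

$$|f_k(x,y)-f_k^{\bar x}(x,y)|\le C\|B_k(x-\bar x)\|^s. \tag{9}$$

*Step 2: a fixed base point.* We claim that, for every $\bar x\in X$,

$$E\sup_{x,y}\Big|\sum_k\gamma_kf_k^{\bar x}(x,y)\Big|\le\Gamma:=CL^{3/2}\sqrt{pN}. \tag{10}$$

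Put $t^k:=B_k\bar x+q_k$ and $u_i:=(x_i,H_i(x))$, so that $\|t^k\|\le2$ and $\sum_i\|u_i\|^2\le2$. For $u=(a,b)$ we can write

$$\psi(a,b+t)=\psi(u)+\psi(0,t)+\|u\|\,t\,g_0(u,t),$$

where $g_0$ is semialgebraic and is set to zero when $\|u\|t=0$. Applying (8) separately for $|t|\le\|u\|$ and for $|t|>\|u\|$ shows that $g_0$ is bounded. After summation over $i$, the first term is bounded and independent of $k$, and the second is bounded and independent of $x$. Each contributes at most $C\sqrt N$ to (10). So does the third, by (4). This handles $\Psi(Z_k)$.

Under (A3), let $D$ be either partial derivative of $\psi$. Since $D$ is Lipschitz and semialgebraic,

$$D(a,b+t)=D(u)+t\,g_1(u,t)=D(0,t)+\|u\|\,g_2(u,t)$$

with $g_1,g_2$ bounded and semialgebraic. The first identity and (4) handle the inner products with $y$ and $H'(x)y$, since these vectors do not depend on $k$. For the inner products with $B_ky$ and $B_k(x-\bar x)$, use the second identity. Its first term contributes at most

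$$2E\Big\|\sum_k\gamma_kB_k^T\big(D(0,t_i^k)\big)_{i=1}^n\Big\|\le C\sqrt N,$$

and its second term is covered by (5). This proves (10).

*Step 3: nets.* Put $|x|_B:=\max_k\|B_kx\|$. For $0<\delta\le1$, let $B_k^\delta$ retain the singular values of $B_k$ that exceed $\delta$. Then $\|B_k^\delta\|_2^2\le\sigma^p\delta^{2-p}$, and Proposition 1(ii) gives

$$E\max_k\|B_k^\delta\gamma\|\le\delta(\sigma/\delta)^{p/2}+\sqrt{2\log N}.$$

Apply Proposition 1(iii) to the seminorm $\max_k\|B_k^\delta x\|$, and choose a point of $X$ in each covering ball that meets $X$. Since $\|B_k-B_k^\delta\|\le\delta$, we obtain a $4\delta$-net $T(\delta)\subset X$ for $|\cdot|_B$ with

$$\log|T(\delta)|\le C\big((\sigma/\delta)^p+L\delta^{-2}\big). \tag{11}$$

*Step 4: chaining.* Put $\eta_0:=\sigma N^{-1/p}\le1$ and $\delta_j:=2^{-j}$. Let $J$ be the largest index with $\delta_J\ge\max\{\eta_0,N^{-1/2}\}$, so that $J\le L$. Put $T_0:=\{0\}$ and $T_j:=T(\delta_j)$ for $j\ge1$. For $(\bar x,\bar x')\in T_j\times T_{j-1}$, define

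$$Y_{\bar x,\bar x'}:=\sup\Big|\sum_k\gamma_k\big(f_k^{\bar x}-f_k^{\bar x'}\big)(x,y)\Big|.$$

The supremum is over $\|y\|\le1$ and those $x\in X$ with $|x-\bar x|_B\le4\delta_j$ and $|x-\bar x'|_B\le8\delta_j$. Pairs with no such $x$ are omitted.

By (10), $EY_{\bar x,\bar x'}\le2\Gamma$. By (9), $Y_{\bar x,\bar x'}$ is a $C\delta_j^s\sqrt N$-Lipschitz function of $\gamma$. For $1\le j\le J$, Proposition 1(ii) and (11) give

$$\frac1NE\max_{\bar x,\bar x'}Y_{\bar x,\bar x'}\le\frac{2\Gamma}N+C\delta_j^s\Big(\frac{\eta_0}{\delta_j}\Big)^{p/2}+C\delta_j^{s-1}\sqrt{\frac LN}\le C\Big(\frac\Gamma N+\eta_0^s\Big),$$

where we used $\eta_0\le\delta_j$ and $p/2\ge s$.

For $x\in X$, choose $x^j\in T_j$ with $|x-x^j|_B\le4\delta_j$, and write

$$f_k=f_k^{x^0}+\sum_{j=1}^J\big(f_k^{x^j}-f_k^{x^{j-1}}\big)+\big(f_k-f_k^{x^J}\big).$$

The first term is covered by (10), and the $J$ middle terms by the preceding estimate. By (9), the last term is at most $C(\eta_0^s+N^{-1/2})$ in absolute value. Adding these bounds proves (7). ∎

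If $\hat x$ minimizes $G_N$ over $X$, then

$$G(\hat x)-\min_XG\le2\sup_X|G_N-G|. \tag{12}$$

If (A3) holds and $\hat x$ is only a stationary point of $G_N$ on $X$, nonexpansiveness of the projection $\Pi_X$ gives

$$\|\hat x-\Pi_X(\hat x-\nabla G(\hat x))\|\le\sup_X\|\nabla G_N-\nabla G\|.$$

Hence Theorem 1(iii) applies to all sampled stationary points at once.

## 3 Lower Bounds for Monotone SLCPs

An *estimator* is a possibly randomized rule that knows $H$, observes $(B_k,q_k)_{k\le N}$ and returns a point $\hat x\in X$. Its *error* is $EG(\hat x)-\min_XG$.

**Theorem 2** *Suppose that either $\phi$ satisfies (A2) and $s=2$, or $\phi=\min$ and $s=1$. For every $\delta>0$ there are $c_\delta,C_\delta>0$, depending only on $\phi$ and $\delta$, such that the following holds whenever $N\ge1$, $n\ge C_\delta N$ and $0<\eta\le1$.*

*(i) There is a finite family of monotone SLCPs of the form (3), with a common $H(x)=Ax$ and with $\|A\|\le1$, $\|B(\omega)\|\le\eta$ and $\|q(\omega)\|\le1$, such that every estimator has error at least $c_\delta N^{-\delta}\eta^s$ on some member.*

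*(ii) For the FB function, some monotone SLCP with the same bounds satisfies $E\sup_X\|\nabla G_N-\nabla G\|\ge c_\delta N^{-\delta}\eta$.*

The proof needs two lemmas. Put $m:=\lceil37/\delta\rceil$, and let $\ell$ be the least power of two with $\ell\ge4mN^{1/m}$. Let $V:=\mathbb F_\ell^m$, and let $\Lambda$ be the set of its one-dimensional subspaces. Write

$$\nu:=|V|=\ell^m,\qquad h:=|\Lambda|=\frac{\nu-1}{\ell-1}\ge\frac\nu\ell .$$

For each $i\in V$, the punctured lines $V(i,e):=(i+e)\setminus\{i\}$, $e\in\Lambda$, partition $V\setminus\{i\}$ into sets of size $\ell-1$. The first lemma is the usual local decoding of Reed-Muller codes [21].

**Lemma 2** *There is a set $I\subset V$ with $|I|\ge2N$ such that, for every $\beta\in\{\pm1\}^I$, some $\zeta\in\{\pm1\}^V$ satisfies $\prod_{j\in V(i,e)}\zeta_j=\beta_i$ for all $i\in I$ and $e\in\Lambda$.*

**Proof.** Take $I:=U^m$, where $U\subset\mathbb F_\ell$ has $\lfloor(\ell-2)/m\rfloor+1\ge\ell/(2m)$ elements. Then $|I|\ge2N$. Interpolation on this grid gives a polynomial $P$ of total degree at most $\ell-2$ with $P(i)\in\{0,1\}$ and $(-1)^{P(i)}=\beta_i$ on $I$. Since $\sum_{t\in\mathbb F_\ell}t^d=0$ for $0\le d\le\ell-2$, the sum of $P$ over any line is zero. Choose an $\mathbb F_2$-linear map $T:\mathbb F_\ell\to\mathbb F_2$ with $T(1)=1$, and put $\zeta_j:=(-1)^{T(P(j))}$. ∎

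In the rest of this section, $g(S):=(1-S)_+$.

**Lemma 3** *For $s\in\{1,2\}$ there are numbers $a_0,a_1$, depending only on $s$ and $\ell$, with $|a_1|\ge\ell^{-2}$ and the following property. If $r$ is uniform on $\{r\in\{\pm1\}^{\ell-1}:\prod_jr_j=b\}$, where $b=\pm1$, then*

$$Eg(r^T\zeta)^s=a_0+a_1b\prod_j\zeta_j\qquad\text{for all }\zeta\in\{\pm1\}^{\ell-1}.$$

**Proof.** The law of $r$ has density $1+b\prod_jr_j$ with respect to the uniform law on the cube. This gives the identity, with $a_1$ equal to the uniform mean of $g(\sum_jr_j)^s\prod_jr_j$. Counting positive signs shows that $a_1=2^{1-\ell}\Delta^{\ell-1}f(0)$, where $f(t):=(\ell-2t)_+^s$ and $\Delta$ is the forward difference on the integers.

For $s=1$, $\Delta^2f$ equals $2$ at $\ell/2-1$ and vanishes elsewhere. For $s=2$, $\Delta^3f$ equals $-4$ at $\ell/2-2$ and $\ell/2-1$ and vanishes elsewhere. Hence $|a_1|$ equals, respectively,

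$$2^{2-\ell}\binom{\ell-3}{\ell/2-1}\qquad\text{and}\qquad2^{3-\ell}\left[\binom{\ell-4}{\ell/2-2}-\binom{\ell-4}{\ell/2-1}\right]=\frac{2^{3-\ell}}{\ell/2-1}\binom{\ell-4}{\ell/2-2}.$$

A middle binomial coefficient of order $d$ is at least $2^d/(d+1)$, so both numbers are at least $\ell^{-2}$. ∎

**Proof of Theorem 2.** *Step 1: the family.* Put $\kappa:=|\phi(0,-1)|>0$ and $\tau:=c_2\ell^{-15}\eta$, and define

$$(\pi,\theta,b_0):=\begin{cases}(c_1\ell^{-4},\ \pi\kappa^2\tau^2,\ 0)&\text{if }s=2,\\ (1/2,\ -\tau/2,\ 1/4)&\text{if }s=1,\end{cases}\qquad\lambda:=|\theta|^{1/3}.$$

The constants $c_1,c_2$ are sufficiently small and depend only on $\phi$. In particular, $\pi\le1/2$, $|\theta|\le\tau$ and $\lambda\le1/2$.

The family is indexed by $\beta\in\{\pm1\}^I$. A scenario is generated as follows.

- Draw $i$ uniformly from $I$.
- Draw signs $(r_j)_{j\ne i}$ uniformly, subject to $\prod_{j\in V(i,e)}r_j=\beta_i$ for every $e\in\Lambda$.
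- Independently, draw $\xi,\chi\in\{0,1\}$ with means $1/2$ and $\pi$.

Let $Q$ be the $\Lambda\times V$ matrix with $Q_{ej}=r_j$ for $j\in V(i,e)$ and zeros elsewhere. Its rows have disjoint supports, so $\|Q\|=\sqrt{\ell-1}$.

The variable is $x=(z,u,y,w)$, with $z,u,y\in\Re^V$ and $w\in\Re^\Lambda$. Let $\mathbf 1$ denote a vector of ones, put $S:=Q(z-\mathbf 1)$, and define

$$\begin{aligned}F_z&:=\lambda(u+y)-\chi\tau Q^Tw,\\ F_u&:=\lambda(2\cdot\mathbf 1-z)-y/2,\\ F_y&:=u/2-\lambda z+\lambda\xi\mathbf 1,\\ F_w&:=\begin{cases}\chi\tau(S-\mathbf 1)+(1-\chi)\tau\mathbf 1&\text{if }s=2,\\ w+\chi\tau(S-\mathbf 1)-(1-\chi)\mathbf 1&\text{if }s=1.\end{cases}\end{aligned}$$

Let $B(\omega)$ consist of the two blocks containing $Q$, and let $A$ be the rest of the coefficient matrix. Then $B(\omega)$ is skew-symmetric and $\|B(\omega)\|\le\tau\sqrt\ell\le\eta$. The matrix $A$ is the direct sum of a skew-symmetric matrix of norm $\sqrt{1/4+2\lambda^2}\le1$ and a zero or identity block. So the SLCP is monotone and $\|A\|\le1$. Every entry of $q(\omega)$ lies in $[-1,1]$; we normalize $q$ in Step 4.

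Write $G_\beta$ for the expected residual function. Given $x\ge0$, let $\zeta=\zeta(x)\in\{\pm1\}^V$ be a sign vector nearest to $z-\mathbf 1$, with ties resolved as $+1$. Put

$$d_j:=|z_j-1-\zeta_j|,\qquad\hat S:=Q\zeta .$$

Then $\sum_e|S_e-\hat S_e|\le\sum_jd_j$ and $g(\hat S_e)\le\ell$.

Conversely, for a sign vector $\zeta$, let $x[\zeta]$ be the point with $z=\mathbf 1+\zeta$, $u=2\lambda z$ and $y=0$, and with $w=0$ if $s=2$ and $w=\mathbf 1/2$ if $s=1$.

*Step 2: the rows $z$, $u$, $y$.* Fix $x\ge0$ and $j\in V$. Let $R$ be the largest of $|\min\{u_j,F_{u,j}\}|$ and the two values of $|\min\{y_j,F_{y,j}\}|$ for $\xi=0,1$. We claim that $R\ge\lambda d_j/2$.

If $z_j\ge2$, then $F_{u,j}\le-\lambda d_j$, which suffices. Otherwise $d_j\le1$, and we may assume that $R<\lambda/2$. The case $\xi=0$ gives $u_j/2-\lambda z_j\ge-R$. Thus $F_{y,j}>R$ when $\xi=1$, which forces $y_j\le R$. Now either $u_j\le R$, and then $\lambda z_j\le3R/2$, or $F_{u,j}\le R$, and then $\lambda(2-z_j)\le3R/2$. This proves the claim.

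By (A2), the rows $z,u,y$ therefore contribute at least $c\lambda^2\sum_jd_j^2$ to $G_\beta(x)$. At $x[\zeta]$, the rows $u$ and $y$ have zero residual, and $|F_{z,j}|\le4\lambda^2+|\theta|$. Hence the rows $z,u,y$ contribute at most $C\nu|\theta|^{4/3}$ there.

*Step 3: the rows $w$.* Put $W_e(x):=E\psi(w_e,F_{w,e})$. We claim that

$$W_e(x)\ge b_0+\theta Eg(\hat S_e)^s-\frac{|\theta|}{16\ell^2}-2\ell|\theta|\,E|S_e-\hat S_e|\qquad(x\ge0), \tag{13}$$

$$W_e(x[\zeta])\le b_0+\theta Eg(\hat S_e)^s+\frac{|\theta|}{16\ell^2}. \tag{14}$$

If $s=1$, then

$$W_e(x)=\tfrac12E\big(w_e-\tau g(S_e)\big)^2+\tfrac12(w_e-1)^2\ge\tfrac14E\big(1-\tau g(S_e)\big)^2\ge\tfrac14+\theta Eg(S_e).$$

This gives (13), because $g$ is 1-Lipschitz. At $x[\zeta]$ the value is $\frac14+\theta Eg(\hat S_e)+\frac12\tau^2Eg(\hat S_e)^2$. This gives (14), because $\tau\le\ell^{-4}/16$.

If $s=2$, homogeneity gives $\psi(0,b)=\kappa^2b_-^2$, so $W_e(x[\zeta])=\theta Eg(\hat S_e)^2$ and (14) holds. For (13), suppose first that $w_e>\tau$. The scenarios with $\chi=0$ then give $W_e(x)\ge c\tau^2\ge\theta\ell^2$, which suffices.

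Now let $w_e\le\tau$. Since $\phi$ is Lipschitz, $\psi(a,b)\ge\kappa^2b_-^2-Cab_-$ for $a\ge0$. Minimizing a quadratic in $w_e$ gives

$$W_e(x)\ge\theta Eg(S_e)^2-C\pi\tau w_eEg(S_e)+cw_e^2\ge\theta(1-C'\pi)Eg(S_e)^2,$$

where $C'$ depends only on $\phi$. Moreover, $g(S_e)^2\ge g(\hat S_e)^2-2\ell|S_e-\hat S_e|$. Choosing $c_1$ so that $C'\pi\ell^2\le\ell^{-2}/16$ proves (13).

*Step 4: the error of an estimator.* Put

$$K_\beta(\zeta):=\frac1{h|I|}\sum_{i\in I}\sum_{e\in\Lambda}\beta_i\prod_{j\in V(i,e)}\zeta_j .$$

By Lemma 3, $\sum_eEg(\hat S_e)^s=h\big(a_0+a_1K_\beta(\zeta)\big)$. Let $\iota$ be the sign of $\theta a_1$. Lemma 2, applied to $-\iota\beta$, gives a sign vector $\zeta^\beta$ with $K_\beta(\zeta^\beta)=-\iota$.

Sum (13) and (14) over $e$, add the bounds of Step 2, and use

$$2\ell|\theta|d_j-c\lambda^2d_j^2\le C\ell^2|\theta|^{4/3}.$$

For every $x\ge0$ we obtain

$$G_\beta(x)-G_\beta(x[\zeta^\beta])\ge h|\theta a_1|\big(1+\iota K_\beta(\zeta(x))\big)-\frac{h|\theta|}{8\ell^2}-C\nu\ell^2|\theta|^{4/3}.$$

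Since $\nu\le\ell h$ and $|\theta|\le c_2\ell^{-15}$, the last error term is at most $h|\theta|/(8\ell^2)$ when $c_2$ is small. As $|a_1|\ge\ell^{-2}$, it follows that

$$G_\beta(x)-G_\beta(x[\zeta^\beta])\ge h|\theta a_1|\Big(\frac34+\iota K_\beta(\zeta(x))\Big). \tag{15}$$

Let $\beta$ be uniformly random, and let $\hat x\ge0$ be computed from $N$ scenarios. At most half of the points of $I$ occur in the sample. Given the sample and $\hat x$, the signs $\beta_i$ at the other points are still uniform. Thus $E[\iota K_\beta(\zeta(\hat x))]\ge-1/2$. For some $\beta$, the expectation of the left-hand side of (15) at $\hat x$ is therefore at least $h|\theta|/(4\ell^2)$.

The dimension is at most $4\nu$, and the entries of $x[\zeta^\beta]$ lie in $[0,2]$. Divide $x$ and $q$ by $4\sqrt\nu$. Then $\|q\|\le1$, the comparison point lies in $X$, and $G_\beta$ is divided by $16\nu$. The error is thus at least

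$$\frac{|\theta|}{64\ell^3}\ge c\,\ell^{-37}\eta^s\ge c_\delta N^{-\delta}\eta^s,$$

because $\ell\le8mN^{1/m}$. Finally, $4\nu\le C_\delta N$ with $C_\delta:=4(8m)^m$. Larger dimensions are reached by adding rows with $F_j\equiv0$, which contribute nothing to $G_\beta$. This proves (i).

*Step 5: gradients.* Keep only the variables $z$ and $w$, take $\beta\equiv1$, and let

$$F_z:=-\tau Q^Tw,\qquad F_w:=\tau(S-\mathbf 1).$$

For the FB function, $\partial_a\psi(0,b)=-4b_-$, and $\nabla\psi(a,0)=0$ for $a\ge0$. At $(z,w)=(\mathbf 1+\zeta,0)$, the derivative of the integrand of (2) with respect to $w_e$ is therefore $-4\tau g(\hat S_e)$.

Choose $\zeta$ by Lemma 2 so that its line products are $+1$ at the sampled points of $I$ and $-1$ at the others. Then $K_\beta(\zeta)\le0$. Condition on the sampled points and apply Lemma 3 with $s=1$. The sample average of $\sum_eg(\hat S_e)$ has conditional mean $h(a_0+a_1)$, while its population value is $h(a_0+a_1K_\beta(\zeta))$. The Cauchy-Schwarz and Jensen inequalities give

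$$E\|\nabla G_N-\nabla G\|\ge4\tau\sqrt h\,|a_1|$$

at this point. After division of $x$ and $q$ by $4\sqrt\nu$, the bound is at least $\tau\ell^{-3}\ge c_\delta N^{-\delta}\eta$. This proves (ii). ∎

## 4 The Minimax Rates

Define

$$\mathcal R_N(\phi,p):=\sup_n\ \inf_{\hat x}\ \sup_F\ \Big(EG(\hat x)-\min_XG\Big),$$

where $\hat x$ ranges over all estimators and $F$ over all problems in $\Re^n$ that satisfy (A1) with $\sigma=1$.

**Theorem 3** *Fix $1\le p<\infty$ and let $N\to\infty$.*

*(i) If $\phi$ satisfies (A2), then $\mathcal R_N(\phi,p)\ge N^{-\min\{1/2,\,2/p\}-o(1)}$.*

*(ii) If $\phi$ satisfies (A2) and (A3), as the FB function does, then $\mathcal R_N(\phi,p)=N^{-\min\{1/2,\,2/p\}+o(1)}$.*

*(iii) For the min function, $\mathcal R_N(\min,p)=N^{-\min\{1/2,\,1/p\}+o(1)}$.*

*Minimizing $G_N$ over $X$ attains the rates in (ii) and (iii). All three statements remain true if $F$ is restricted to monotone SLCPs.*

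**Proof.** Let $s=1$ in (iii) and $s=2$ otherwise. Schatten norms decrease with $p$, so the upper bounds follow from (12) and Theorem 1, with $p$ replaced by $\max\{p,2s\}$.

In Theorem 2(i), take $n=\lceil C_\delta N\rceil$ and $\eta=n^{-1/p}$. Then $\|B(\omega)\|_p\le1$, and we obtain a lower bound of order $N^{-s/p-\delta}$ for every $\delta>0$. It remains to prove a lower bound of order $N^{-1/2}$ under (A2).

Take $n=1$ and $H=0$. Let $F=x-1$ with probability $t$, and let $F=\tau$ otherwise, where $\tau>0$ is a small constant. The expected residual function on $X=[0,1]$ is

$$G_t=(1-t)f_0+tf_1,\qquad f_0(x):=\psi(x,\tau),\quad f_1(x):=\psi(x,x-1).$$

We claim that, for some $t\in(0,1)$, two minimizers of $G_t$ have different values of $f_1$.

Suppose not. By compactness, the value of $f_1$ at a minimizer is then continuous in $t$. It tends to $f_1(0)>0$ as $t\to0$ and to $0$ as $t\to1$. So some $G_t$ has a minimizer $x$ with $f_1(x)=f_1(0)/2$. This implies $x\ge x_*$, where $x_*>0$ does not depend on $\tau$.

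Comparison with the endpoints gives $G_t(x)\le\min\{tf_1(0),\,(1-t)f_0(1)\}$, and hence

$$\frac{f_0(x)}{f_0(1)}+\frac{f_1(x)}{f_1(0)}\le1 .$$

Thus $f_0(x)\le f_0(1)/2$. On the other hand, (A2) and Proposition 2 show that $\psi(1,b)/b^2$ has a finite positive limit as $b\downarrow0$. By homogeneity, $f_0(x)/f_0(1)\to1$ uniformly on $[x_*,1]$ as $\tau\downarrow0$. This is a contradiction for small $\tau$, and the claim follows.

Fix such $\tau$ and $t$. The values of $f_1-f_0$ at the two minimizers differ by some $d>0$. Use one minimizer as a comparison point for $G_{t+b}$ and the other for $G_{t-b}$. For small $b>0$ and all $x\in X$, this gives

$$\big(G_{t+b}(x)-\min_XG_{t+b}\big)+\big(G_{t-b}(x)-\min_XG_{t-b}\big)\ge bd .$$

For $b=c/\sqrt N$ with $c$ small, Pinsker's inequality shows that the two laws of the sample have total variation distance at most $1/2$. Both terms above are nonnegative, so every estimator has error at least $bd/4$ on one of the two problems. ∎

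The same choice of $n$ and $\eta$ in Theorem 2(ii) shows that the exponent $1/p$ in Theorem 1(iii) is sharp for the FB function when $p\ge2$. Our results also have consequences when only the spectral norm of the noise is bounded.

**Corollary 1** *Fix $0<\alpha<1/4$ and $\delta>0$. Consider problems in $\Re^n$, $n\ge2$, that satisfy (A1) with the Schatten bound replaced by $\|B(\omega)\|\le n^{-\alpha}$. For the FB function, SAA with $\lceil n^{4\alpha}\rceil$ observations has error at most $Cn^{-2\alpha}\log^3n$. For the min function, every estimator with $1\le N\le n/C_\delta$ observations has worst-case error at least $c_\delta n^{-\alpha-\delta}$.*

**Proof.** Apply Theorem 1(ii) with $p=\max\{4,\log n\}$ and $\sigma=n^{1/p-\alpha}\le3n^{-\alpha}$. Apply Theorem 2(i) with $\eta=n^{-\alpha}$. ∎

**Corollary 2** *Let $\phi$ satisfy (A2), and consider problems that satisfy (A1) without the Schatten bound. Suppose that, for fixed $K>0$ and $a,b\ge0$, any $N\ge Kn^a\varepsilon^{-b}$ observations suffice to achieve error at most $\varepsilon$, for all $n$ and all $\varepsilon\in(0,1)$. Then $a\ge1$.*

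**Proof.** If $a<1$, choose $\delta>0$ with $a+b\delta<1$. Put $n=\lceil C_\delta N\rceil$ and $\varepsilon=c_\delta N^{-\delta}/2$. For large $N$ we have $N\ge Kn^a\varepsilon^{-b}$, which contradicts Theorem 2(i) with $\eta=1$. ∎

So the logarithmic dependence on $n$ enjoyed by linear least squares does not extend to any NCP function satisfying (A2), if the dependence on $1/\varepsilon$ is to remain polynomial.

**Remark 2.** (i) Theorem 1(iii) has no analogue for the min function, even with noise of rank one; compare the example for ReLU models in [10]. Take $n=2N+1$ and $F_n=x_i+1/2$, with $i$ uniform in $\{1,\dots,2N\}$, and let the other rows vanish. For small $t>0$, put $x_i=t$ at the sampled indices, $x_i=0$ at the other indices up to $2N$, and $x_n=(1+t)/2$. Then $\partial G_N/\partial x_n=2x_n$, while $\partial G/\partial x_n\le x_n$. The difference is at least $1/2$ for every $N$.

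(ii) Each error above is measured in the objective defined by the NCP function in question. The results count observations and do not address the cost of minimizing $G_N$ globally. They leave open the exact $N^{o(1)}$ factors, and the dependence on $n$ at a fixed accuracy when only $\|B(\omega)\|\le1$ is assumed. The penalized FB function considered in [12] is not homogeneous and is not covered by (A2).
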